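\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{The Trajectory Radius of Mixed-Precision Communication-Avoiding SGD for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of mixed-precision communication-avoiding SGD (CA-SGD) holds inside a ball whose radius is measured after the run.
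We predict this radius from the data.
For logistic regression with a unique minimizer, the set of the first $H$ exact iterates, divided by $\log\log H$, converges almost surely to a compact set that depends only on the data.
The step size, the batch size, the block length, and the precision of the Gram matrix have no effect on this limit.
The precision of the margins can change the growth rate itself.
We give two thresholds on the margin error, below which the radius is of order $\log\log H$ and at most of order $\log H$, respectively.
Both are sharp up to absolute constants: when the only error is a round-to-nearest margin AllReduce on two ranks, explicit problems with three features have radii of order $\log H$ and $H$.
For Poisson regression in exact arithmetic, a second compact set gives a number $\kappa\ge0$.
A small step size $\eta$ stays stable forever if $\kappa=0$, and for $\exp(\eta^{-1-1/\kappa+o(1)})$ steps if $\kappa>0$.
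When the rows positively span the feature space, a single zero count makes Poisson SGD diverge almost surely at every step size.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Communication-avoiding algorithms, mixed precision, stochastic gradient descent, generalized linear models, limit shape, relaxation methods

\section{Introduction}

The rounding errors of an iterative method scale with the size of its iterates.
For stochastic gradient descent (SGD) with a constant step size and no projection, this size is random.
A stretch of unfavorable samples pushes the weights outward, and longer runs contain longer stretches.
A finite-precision guarantee for a long run therefore needs a bound on how far the weights travel.

\paragraph{The bounded-trajectory assumption.}
CA-SGD performs $s$ mini-batch steps with one AllReduce, which carries a vector of margins and a Gram matrix~\cite{dd}.
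Devarakonda, Sim\'o Mu\~noz, and Guidi~\cite{source} assign nine separate precisions, or \emph{slots}, to this iteration and prove convergence to a neighborhood of the minimizer.
Their theorem assumes that the iterates stay in a ball.
They take its radius from the observed run and note that the theorem consequently does not predict boundedness.
Poisson regression appears in their experiments but is not covered by their analysis.

We ask how the radius
\[
 R_H=\max_{0\le h\le H}\norm{x_h}
\]
grows with the number $H$ of outer iterations, and which slots can change its growth.
The answer comes from a change of scale.
Because the logistic residual decays exponentially, a sample can raise its own margin only to about $\log k$ in $k$ steps.
On the scale $\log k$, SGD is a sequence of partial projections onto half-spaces.
We call the set that such projections can reach the \emph{relaxation hull}.
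The longest unfavorable stretch among $H$ iterations has length $k\asymp\log H$, and the trajectory fills the hull at that scale.

\paragraph{Contributions.}
We prove four results.
(C1) An a priori bound on $R_H$ for logistic regression accounts for all nine slots (Theorem~\ref{thm:radius}).
Its leading term is $\rho\log\log H$, where $\rho$ is the radius of the hull.
(C2) A limit-shape theorem shows that the constant $\rho$ is exact and that the rescaled trajectory converges to the hull (Theorem~\ref{thm:shape}).
It holds for every step size and for arbitrary bounded errors in the Gram matrix.
(C3) Rounding in the margin AllReduce alone can raise the growth to $\log H$ or cause linear divergence, however small the step size (Theorem~\ref{thm:sharp}).
The two precision thresholds in (C1) are therefore sharp up to constants.
(C4) For Poisson regression we decide whether a small step size ever becomes unstable, find the exact exponent of the time at which it does, and give a condition for almost sure divergence (Theorems~\ref{thm:poisson} and~\ref{thm:blowup}).

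\section{Background and Related Work}

\subsection{Tails of constant-step SGD}

Bounds on the radius usually come from tail bounds for the Markov chain of iterates.
Merad and Ga\"iffas~\cite{merad} obtain sub-exponential and sub-Gaussian invariant laws under strong convexity, and they treat logistic regression by projecting onto a ball.
For the Elo system, which is logistic SGD on pairwise comparisons, Cortez and Tossounian~\cite{cortez} prove that the invariant law has full support and an exponential moment.
Tails of these kinds lead to radii of order $\log H$ or $\sqrt{\log H}$.
Multiplicative noise can produce power-law tails in other settings~\cite{gurbuz,hodgkinson}.
We know of no earlier determination of the order of $R_H$ for logistic regression on general non-separable data, even in exact arithmetic.

The scale $\log k$ is familiar from separable data, where the weights grow logarithmically along the maximum-margin direction~\cite{soudry,nacson}.
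Shah~\cite{shah} studies the related growth of Elo ratings under rigged games.
Our control of long excursions is a standard drift argument in the style of Hajek~\cite{hajek}.

\subsection{Boundedness of relaxation methods}

The perceptron iterates stay bounded on any finite dataset~\cite{block,amaldi}.
So do projections, in any order, onto finitely many hyperplanes~\cite{adw}, and under-relaxed projections onto finitely many affine subspaces~\cite{meshulam} or polyhedra~\cite{bauschke}.
These results settle our question for exact linear regression with batch size one and small steps, where $R_H$ is bounded.
They have recently been used in the study of straight-through SGD~\cite{ste}.
The compactness of the hull belongs to this line of work.
We include a proof because we need an explicit constant.
The new point is that the hull is the exact limit shape of the stochastic trajectory.

\subsection{SGD for Poisson regression}

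Explicit SGD is known to be fragile on the Poisson loss, whose gradient is not Lipschitz~\cite{toulis,asi,patel}.
Asi and Duchi~\cite{asi} observe that small step sizes nevertheless appear to keep the iterates in a bounded region.
Explosions triggered by rare events are also known for Euler's method with superlinear drift~\cite{hjk}.
There the trigger is unbounded Gaussian noise.
On a finite dataset the noise is bounded on bounded sets, and the trigger is a slow logarithmic drift caused by zero counts.

\section{Notation and Finite-Precision Model}

\subsection{Algorithmic quantities}

The stored data matrix $A$ has rows $a_1,\dots,a_m$ that span $\R^n$ and satisfy $0<\norm{a_i}\le1$.
Norms are Euclidean, $r_+=\max(r,0)$, and $r_-=\max(-r,0)$.
For logistic regression we absorb the labels into the rows, so the residual is $\delta(r)=1/(1+e^r)$.
With step size $\eta$, batch size $b$, and block length $s$, put
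\[
 \alpha=\eta/b,\qquad N=sb,\qquad \tau=\alpha N=\eta s .
\]
The initial point $x_0$ is fixed.
Outer iteration $h$ draws indices $i_1,\dots,i_N$ uniformly and independently of each other and of the past $\F_h$.
It groups them into $s$ consecutive mini-batches and, in exact arithmetic, computes
\begin{equation}\label{eq:ca}
 z_l=a_{i_l}^\top x_h+\alpha\sum_{l'\prec l}G_{ll'}d_{l'},\qquad
 d_l=\delta(z_l),\qquad
 x_{h+1}=x_h+\alpha\sum_{l=1}^N d_l\,a_{i_l}.
\end{equation}
Here $G_{ll'}=a_{i_l}^\top a_{i_{l'}}$, and $l'\prec l$ means that $l'$ lies in an earlier mini-batch than $l$.
This equals $s$ steps of mini-batch SGD.

\subsection{Finite-precision model}

We ignore overflow and underflow, as in the standard model~\cite{higham}.
From now on $x_h$ is the computed iterate.
We assume that the computed margins $\widetilde z_l$ and residuals $\widetilde d_l$ satisfy
\begin{align}
 \abs{\widetilde z_l-a_{i_l}^\top x_h}&\le u\norm{x_h}+B,\tag{M1}\\
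 \tfrac12\delta(\widetilde z_l)\le\widetilde d_l&\le2\delta(\widetilde z_l),\tag{M2}\\
 \Bigl\lVert x_{h+1}-x_h-\alpha\sum_l\widetilde d_l\,a_{i_l}\Bigr\rVert&\le v(1+\norm{x_h}).\tag{M3}
\end{align}
The errors are otherwise arbitrary, provided that they do not depend on the samples of later iterations.
Exact arithmetic satisfies the model with $u=v=0$ and $B=\tau$.

Table~\ref{tab:slots} relates $u$, $B$, and $v$ to the slots of~\cite{source}.
The constant $B$ bounds the whole computed correction term in~\eqref{eq:ca}.
It is finite whenever the computed Gram entries are bounded, however inaccurate they are.
Condition (M2) is a relative bound, whereas~\cite{source} uses an absolute one.
It holds when the residual is evaluated as $1/(1+e^z)$.

\begin{table}[ht]
\centering
\caption{Where the nine slots enter. In the notation of~\cite{source}, $u=\gamma_r+C(P)u_{\mathrm{AR},r}+u_c$ to first order and $v=O((1+\tau)(\gamma_g+u_x))$. Here $\gamma_r,\gamma_g$ are inner-product error factors and $C(P)$ is the AllReduce error factor on $P$ ranks.}
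\label{tab:slots}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Slots & Operation & Enters through\\
\midrule
$u_A$ & storage of $A$ & the rows $a_i$\\
$u_r$, $u_{\mathrm{AR},r}$ & margin product and its AllReduce & $u$\\
$u_G$, $u_{\mathrm{AR},G}$ & Gram product and its AllReduce & $B$\\
$u_c$ & correction sum; its addition to the margin & $B$; $u$\\
$u_\sigma$ & residual & the factor $2$ in (M2)\\
$u_g$, $u_x$ & gradient product and weight update & $v$\\
\bottomrule
\end{tabular}
\end{table}

\section{Relaxation Hulls and Excursions}

This section collects three lemmas that serve both losses.

\subsection{The hull}

\begin{definition}[Relaxation hull]
Let $\mathcal C$ be a finite list of pairs $(a,\theta)$ with $a\in\{\pm a_1,\dots,\pm a_m\}$ and $\theta\in\{0,1\}$.
A \emph{move} for $(a,\theta)$ takes $z$ to a point $z+\lambda a$ with $\lambda>0$ and $a^\top(z+\lambda a)\le\theta$.
The \emph{hull} $K(\mathcal C)$ is the closure of the set of points that can be reached from $0$ by finitely many moves.
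\end{definition}

A move goes part or all of the way toward the half-space $\{a^\top z\ge\theta\}$, so the hull contains the whole segment of each move that starts in it.
Multiplying all thresholds by $c>0$ gives the hull $cK(\mathcal C)$, and these sets increase with $c$.

For $0\le j\le n$, let $\mathcal S_j$ be the family of $j$-dimensional subspaces spanned by rows.
For $j<n$, let $\beta_j$ be the smallest nonzero distance from a row to a member of $\mathcal S_j$.
Put $\bar\rho=\prod_{j=0}^{n-1}(1+1/\beta_j)$.

\begin{lemma}[Compactness]\label{lem:compact}
Every hull lies in the ball of radius $\bar\rho$ about the origin.
\end{lemma}

\begin{proof}
Define $\rho_0=0$ and $\rho_{j+1}^2=\rho_j^2+(1+\rho_j)^2/\beta_j^2$.
Then $1+\rho_{j+1}\le(1+\rho_j)(1+1/\beta_j)$, so $\rho_n\le\bar\rho$.
Let
\[
 \Phi(z)=\max_{0\le j\le n}\ \max_{S\in\mathcal S_j}\bigl(\dist(z,S)^2+\rho_j^2\bigr).
\]
We have $\Phi(0)=\rho_n^2$ and $\Phi(z)\ge\norm z^2$.
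It suffices to show that the right derivative of $\Phi$ in the direction $a=\pm a_i$ is nonpositive wherever $a^\top z<1$.

Let $S\in\mathcal S_j$ be any maximizer at $z$, let $\Pi$ be the orthogonal projector onto $S$, and put $a'=a-\Pi a$.
The derivative of the corresponding term is $2a'^\top z$, so we may assume $a'\ne0$.
Comparing $S$ with $\{0\}$ gives $\norm{\Pi z}\le\rho_j$, and hence $a'^\top z<1+\rho_j$.
Comparing $S$ with $S+\R a$ gives $(a'^\top z)^2/\norm{a'}^2\ge\rho_{j+1}^2-\rho_j^2$, and hence $\abs{a'^\top z}\ge1+\rho_j$.
Therefore $a'^\top z<0$.
\end{proof}

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $c>0$ and $D\ge0$.
Suppose that $w_{j+1}=w_j+\lambda_j a+e_j$ for $0\le j<J$, where $\lambda_j\ge0$ and the pair $(a,\theta)\in\mathcal C$ may depend on $j$.
Suppose also that $a^\top(w_j+\lambda_ja)\le c\theta+D$ whenever $\lambda_j>0$.
Then
\[
 \dist\bigl(w_J,cK(\mathcal C)\bigr)\le\norm{w_0}+\sum_j\norm{e_j}+\bar\rho D .
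\]
\end{lemma}

\begin{proof}
Write $\lambda_j=t_j(c\theta+D-a^\top w_j)_+/\norm a^2$ with $t_j\in[0,1]$.
Define $z_0=0$ and $z_{j+1}=z_j+t_j(c\theta-a^\top z_j)_+\,a/\norm a^2$.
Then $z_J\in cK(\mathcal C)$.
Since $r\mapsto r_+$ is nondecreasing and $1$-Lipschitz, the difference $f_j=w_j-z_j$ satisfies
\[
 f_{j+1}=f_j+t_j'(D-a^\top f_j)\,a/\norm a^2+e_j
\]
for some $t_j'\in[0,1]$.
Let $f_j'$ solve the same recurrence, with the same $t_j'$, from $f_0'=0$ and without the terms $e_j$.
Each nonzero step of $f'$ is a move along $a$ or $-a$ with threshold $D$, so $\norm{f_J'}\le\bar\rho D$ by Lemma~\ref{lem:compact}.
The matrices $I-t_j'aa^\top/\norm a^2$ have norm at most $1$, so $\norm{f_J-f_J'}\le\norm{w_0}+\sum_j\norm{e_j}$.
\end{proof}

\subsection{Excursions}

\begin{lemma}[Excursions and trials]\label{lem:exc}
Let $k,H\ge1$ and $0<\mu\le L$, and let $(V_h)$ be adapted to $(\F_h)$ with $V_0\le V_*$.
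Suppose that $V_{h+1}\le V_*+L$ whenever $V_h\le V_*$.
Suppose that whenever $V_*<V_h\le V_*+kL$, we have $V_{h+1}-V_h\le\xi_h$ for a random variable with $\abs{\xi_h}\le L$ and $\E[\xi_h\mid\F_h]\le-\mu$.
\begin{enumerate}
\item[(a)] Except with probability $\zeta_0=5H\exp(-k\mu^2/(2L^2))$, there are no $k$ consecutive indices $h\le H$ with $V_h>V_*$.
\item[(b)] Let $S_h\in\F_{h+\ell}$ be events with $\Prob(S_h\mid\F_h)\ge q$ on $\{V_h\le V_*\}$.
Then some $S_h$ with $h+\ell\le H$ occurs, except with probability $\zeta_0+\exp(-q\lfloor H/(k+\ell)\rfloor)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g<H$, and let $E_j$ be the event that $V_g\le V_*$ and $V_{g+1},\dots,V_{g+j}>V_*$.
On $E_j$ with $j\le k$ we have $V_{g+j}\le V_*+jL$.
Put $t=\mu/L^2$ and $M_j=\E[e^{t(V_{g+j}-V_*)};E_j]$.
Then $M_1\le e$, and Hoeffding's lemma gives $M_{j+1}\le e^{-\mu^2/(2L^2)}M_j$ for $j<k$.
Thus $\Prob(E_k)\le M_k\le5e^{-k\mu^2/(2L^2)}$, and a union bound over $g$ proves (a).

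For (b), start a trial at time $0$.
After a trial that starts at $h$, start the next one at the first $h'\ge h+\ell$ with $V_{h'}\le V_*$.
Each trial succeeds with conditional probability at least $q$.
Outside the event in (a), at least $\lfloor H/(k+\ell)\rfloor$ trials end by time $H$.
\end{proof}

\section{Finite-Precision Analysis of Logistic Regression}

We first bound the radius under (M1)--(M3), then identify the limit shape, and finally show that the conditions on the margin error are needed.

\subsection{Assumptions}

\begin{assumption}[Overlap]\label{ass:overlap}
The rows positively span $\R^n$, that is,
\[
 \omega:=\min_{\norm z=1}\frac1m\sum_{i=1}^m(a_i^\top z)_->0 .
\]
\end{assumption}

This holds exactly when the logistic risk $F(x)=m^{-1}\sum_i\log(1+e^{-a_i^\top x})$ has a unique minimizer, as is assumed in~\cite{source}.
Indeed, if $\omega>0$, then $F$ is strictly convex and $F(x)\ge\omega\norm x$.
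If $\omega=0$, then $F$ is nonincreasing along some direction.

Throughout this section, Assumption~\ref{ass:overlap} holds and
\[
 K=K\bigl(\{(a_i,1):i\le m\}\bigr),\qquad \rho=\max_{z\in K}\norm z\in[1,\bar\rho].
\]
For example, the rows $\pm e_1,\dots,\pm e_n$ give $K=[-1,1]^n$ and $\rho=\sqrt n$.

\subsection{A priori radius bound}

\begin{theorem}[Radius bound]\label{thm:radius}
Let $u\le\omega/16$.
There is a constant $C$, depending only on $\omega$, $\tau$, $B$, and $\norm{x_0}$, with the following property.
For $H\ge1$ and $\zeta\in(0,1)$, put $k=\lceil5000\,\omega^{-2}\log(5H/\zeta)\rceil$ and suppose that $Cvk\le1$.
Then, with probability at least $1-\zeta$,
\begin{equation}\label{eq:coarse}
 R_H\le C\bigl(\sqrt k+uk\bigr),
\end{equation}
and, if $u\rho+vk<1$, also
\begin{equation}\label{eq:fine}
 R_H\le\frac{\rho\,(\log k+C)}{1-u\rho-vk}.
\end{equation}
\end{theorem}

\begin{proof}
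\emph{Drift.}
Put $\varepsilon=\omega/64$.
Choose $R_*\ge\norm{x_0}$ with $2e^{B-\varepsilon R_*}\le\varepsilon$ and $9\tau^2/(2R_*)\le\varepsilon\tau$.
For $C$ large, the hypothesis on $v$ gives $v(1+R_*+3\tau k)\le\varepsilon\tau$ and $vk\le1/8$.
So the increment $\Delta=x_{h+1}-x_h$ has norm at most $3\tau$ whenever $\norm{x_h}\le R_*+3\tau k$.

Suppose in addition that $\norm{x_h}>R_*$, and put $\psi_l=a_{i_l}^\top x_h/\norm{x_h}$.
If $\psi_l\ge u+\varepsilon$, then (M1) and (M2) give $\widetilde d_l\le\varepsilon$.
If $\psi_l\le-u-\varepsilon$, they give $\widetilde z_l\le0$ and $\widetilde d_l\ge1/4$.
In the remaining case $0\le\widetilde d_l\le2$.
In all three cases,
\[
 \widetilde d_l\,\psi_l\le-\tfrac14(\psi_l)_-+2(u+\varepsilon).
\]
The inequality $\norm{x+\Delta}\le\norm x+x^\top\Delta/\norm x+\norm\Delta^2/(2\norm x)$ now yields
\[
 \norm{x_{h+1}}-\norm{x_h}\le\xi_h:=\frac{3\omega\tau}{16}-\frac\alpha4\sum_l(\psi_l)_-,
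 \qquad \E[\xi_h\mid\F_h]\le-\frac{\omega\tau}{16}.
\]
Apply Lemma~\ref{lem:exc} with $V_h=\norm{x_h}$, $V_*=R_*$, $L=3\tau$, and $\mu=\omega\tau/16$, so that $\mu^2/(2L^2)=\omega^2/4608$.
With probability at least $1-\zeta$, every $h\le H$ has an index $g\in(h-k,h]$ with $\norm{x_g}\le R_*$.
We work on this event and write $R=R_H$.

\emph{Proof of~\eqref{eq:coarse}.}
For a sample with exact base margin $r$, we have $\widetilde d_l\le2\min(1,e^{uR+B-r})$, and so $\widetilde d_l\,r\le2(uR+B+1)$.
Summing the increments of the squared norm from $g$ to $h$ gives
\[
 R^2\le R_*^2+k\bigl[4\tau(uR+B+1)+2vR(1+R)+9\tau^2\bigr].
\]
Since $vk\le1/8$, this implies~\eqref{eq:coarse}.

\emph{Proof of~\eqref{eq:fine}.}
Split each outer iteration between $g$ and $h$ into its $N$ increments $\alpha\widetilde d_la_{i_l}$, followed by the error in (M3).
All partial sums of the increments have norm at most $2\tau$.
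Put $c=\log k+uR+B+2\tau$.
If the exact base margin of a sample is at most $\log k+uR+B$, its increment ends at a point where its margin is at most $c$.
Otherwise $\widetilde d_l\le2/k$, and we count the increment as an error.
These errors have total norm at most $2\tau$.
Lemma~\ref{lem:shadow} with $D=0$ gives
\begin{equation}\label{eq:inclusion}
 \dist(x_h,cK)\le R_*+2\tau+vk(1+R)\qquad(h\le H).
\end{equation}
Hence $R\le\rho c+R_*+2\tau+vk(1+R)$, which rearranges to~\eqref{eq:fine}.
\end{proof}

The errors of the gradient and weight slots accumulate over only $k=O(\log H)$ iterations.
The theorem therefore covers horizons that are exponentially long in $1/v$.

\subsection{Limit shape}

Let $d_{\mathrm H}$ denote the Hausdorff distance, and let $\mathcal T_H=\{x_0,\dots,x_H\}$.

\begin{theorem}[Iterated-logarithm law]\label{thm:shape}
Let $v=0$, $u\le\omega/16$, and $u\rho<1$.
For every $\eta$, $b$, $s$, $B$, and $x_0$, almost surely
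\[
 \frac{\rho}{1+u\rho}\le\liminf_{H\to\infty}\frac{R_H}{\log\log H}
 \le\limsup_{H\to\infty}\frac{R_H}{\log\log H}\le\frac{\rho}{1-u\rho}
\]
and
\[
 \limsup_{H\to\infty}\,d_{\mathrm H}\Bigl(\frac{\mathcal T_H}{\log\log H},\,K\Bigr)\le\frac{u\rho^2}{1-u\rho}.
\]
In particular, if $u=0$, then $\mathcal T_H/\log\log H\to K$ and $R_H\sim\rho\log\log H$ almost surely.
\end{theorem}

\begin{proof}
\emph{Outer bound.}
Take $\zeta=H^{-2}$ in Theorem~\ref{thm:radius}, so that $\log k=\log\log H+O(1)$.
By the Borel--Cantelli lemma,~\eqref{eq:fine} and~\eqref{eq:inclusion} hold for all large $H$.
They give $c\le(\log\log H)/(1-u\rho)+O(1)$.
So every point of $\mathcal T_H/\log\log H$ lies within $o(1)$ of $K/(1-u\rho)$.

\emph{Steering.}
Fix a sequence of moves $z_0=0$, $z_j=z_{j-1}+\lambda_ja_{i(j)}$ for $1\le j\le J$, and let $c\ge1$.
Start from any iterate of norm at most $R_*$ and consider the following sampling pattern.
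In phase $j$, every sample is row $i(j)$.
Each outer iteration then adds a multiple of $a_{i(j)}$ with coefficient at most $2\tau$.
The phase ends as soon as these coefficients sum to at least $c\lambda_j$.

During phase $j$, the iterate stays within $D=R_*+2\tau J$ of the segment $c[z_{j-1},z_j]\subset cK$.
Its norm is thus at most $c\rho+D$, and its margin on row $i(j)$ is at most $c+D$.
By (M1) and (M2), every coefficient is at least $\frac\tau4e^{-c(1+u\rho)-2D-B}$.
The pattern therefore ends within $D$ of $cz_J$ after at most
\[
 \ell=\bigl\lceil C'c\,e^{c(1+u\rho)}\bigr\rceil
\]
outer iterations, where $C'$ does not depend on $c$.
The row required in each iteration is determined by the past, so the samples follow the pattern with conditional probability at least $m^{-N\ell}$.

\emph{Inner bound.}
Fix $\varepsilon\in(0,1)$ and take $c=(1-\varepsilon)(\log\log H)/(1+u\rho)$.
Then $\ell=o(\log H)$ and $m^{-N\ell}=H^{-o(1)}$.
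By Lemma~\ref{lem:exc}(b), the set $\mathcal T_H$ contains a point within $D$ of $cz_J$, except with probability $H^{-2}+\exp(-H^{1-o(1)})$.
These probabilities are summable.
Apply this to a finite $\varepsilon$-net of $K$ made of endpoints of sequences of moves, and let $\varepsilon\downarrow0$ along a sequence.
Almost surely, every point of $K/(1+u\rho)$ lies within $o(1)$ of $\mathcal T_H/\log\log H$, uniformly.

Both claims follow, because $d_{\mathrm H}(K,tK)\le\abs{t-1}\rho$ for $t>0$.
\end{proof}

\subsection{Divergence caused by the margin AllReduce}
\label{sec:sharp}

The model (M1) allows adversarial errors, but ordinary rounding already attains both thresholds.
Let $\fl$ be round-to-nearest-even with a $p$-bit significand, $p\ge2$, and unbounded exponents.
Put $u_0=2^{-p}$.
Take three features, with the first on one rank and the other two on a second rank.
Write the coordinates of a vector $x$ as $x^1,x^2,x^3$.
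The AllReduce returns the margin
\begin{equation}\label{eq:ar}
 \widetilde r(a,x)=\fl\bigl(\fl(a^1x^1)+\fl(a^2x^2+a^3x^3)\bigr),
\end{equation}
and every other operation in~\eqref{eq:ca} is exact.
The model then holds with $u=2u_0+u_0^2$, $B=\tau$, and $v=0$.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are absolute constants $c_0,C_0>0$ and datasets, with entries representable in $p$ bits, on which the following hold for every $x_0$ and all $\eta,b,s$ with $\eta s\le1$.
\begin{enumerate}
\item[(a)] A dataset with $131$ rows has $\omega\ge c_0u_0$, and almost surely $\liminf_h\norm{x_h}/h\ge c_0u_0\eta s$.
In particular, the risk $F(x_h)$ tends to infinity.
\item[(b)] For $p\ge10$, a dataset with $9$ rows has $\omega\ge1/18$ and $\rho\le C_0/u_0$, and almost surely $R_H=\Theta(\log H)$.
\end{enumerate}
\end{theorem}

With exact margins, both datasets have $R_H\sim\rho\log\log H$.
Both are built from the rows
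\[
 q_1=\tfrac12(1,-1,1),\qquad q_2=\tfrac12(-1,1,0),\qquad q_3=\tfrac12(\varepsilon,\varepsilon,-1),\qquad q_4=\tfrac34q_2,
\]
where $\varepsilon=u_0/32$.
These rows are separable: the vector $f=(3/\varepsilon-1,\,3/\varepsilon+1,\,4)$ satisfies
\[
 f^\top q_1=f^\top q_2=f^\top q_3=1,\qquad f^\top q_4=\tfrac34,\qquad\norm f\le5/\varepsilon .
\]
The AllReduce, however, never reports that they are separated.

\begin{lemma}[Hidden separability]\label{lem:hidden}
For every $x\in\R^3$ there is $j\le4$ with $\widetilde r(q_j,x)\le0$.
\end{lemma}

\begin{proof}
Suppose that all four computed margins are positive.
Since $\fl$ is odd and nondecreasing, the exact margins are positive too.
As $q_1+q_2+q_3=\frac\varepsilon2(1,1,0)$, we get $0<x^2-x^1<\varepsilon(x^1+x^2)$.
Hence $0<x^1<x^2<(1+3\varepsilon)x^1$.

The rows $q_2$ and $q_4$ give $\fl(x^1/2)<\fl(x^2/2)$ and $\fl(3x^1/8)<\fl(3x^2/8)$.
So there are midpoints $t\in\frac12[x^1,x^2]$ and $t'\in\frac38[x^1,x^2]$ of consecutive floating-point numbers.
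They have the form $t=j2^e$ and $t'=j'2^{e'-2}$, where $j$ and $j'$ are odd integers between $2^p$ and $2^{p+1}$.
The numbers $3t=3j2^e$ and $4t'=j'2^{e'}$ both lie in $\frac32[x^1,x^2]$.
They are distinct, because their odd parts satisfy $3j>j'$.
Therefore
\[
 \tfrac32x^1\cdot3\varepsilon>\abs{3t-4t'}\ge2^{\min(e,e')}\ge\frac{\frac32x^1}{3\cdot2^{p+1}} .
\]
This gives $\varepsilon>u_0/18$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The correction in~\eqref{eq:ca} has magnitude at most $\tau\le1$.
A sample with $\widetilde r\le0$ therefore has residual at least $\delta(1)>1/4$.

(a) Take $32$ copies of each of $q_1,\dots,q_4$ and one copy of each of $-q_1,-q_2,-q_3$.
For a vector $z$ with $r_j=q_j^\top z$, we have
\[
 z^3=2(r_1+r_2),\qquad z^2-z^1=2r_2,\qquad z^1+z^2=2(r_1+r_2+r_3)/\varepsilon .
\]
Thus $\norm z\le3(\abs{r_1}+\abs{r_2}+\abs{r_3})/\varepsilon$, and $\omega\ge\varepsilon/393$.

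A sample $q_j$ never decreases $f^\top x$, and a sample $-q_j$ decreases it by at most $\alpha$.
By Lemma~\ref{lem:hidden}, at least $32$ rows increase it by at least $3\alpha/16$.
Hence
\[
 \E[f^\top(x_{h+1}-x_h)\mid\F_h]\ge\frac{\tau}{131}\Bigl(32\cdot\frac3{16}-3\Bigr)=\frac{3\tau}{131}.
\]
The increments are bounded, so the strong law for martingales gives $\liminf_h f^\top x_h/h\ge3\tau/131$.
Now use $\norm f\le5/\varepsilon$ and $F(x)\ge\omega\norm x$.

(b) Take the rows $q_1,q_2,q_4,\pm q_3,\pm e_1,\pm e_2$.
Since $\abs{z^1}+\abs{z^2}+\abs{q_3^\top z}\ge\norm z/2$, we have $\omega\ge1/18$.
The rows have norm at least $1/2$ and lie on five lines whose pairwise angles are bounded below uniformly in $p$.
So $\beta_0$ and $\beta_1$ are bounded below.
Every determinant of three rows is an integer multiple of $\varepsilon/128$, so $\beta_2\ge\varepsilon/128$.
Lemma~\ref{lem:compact} gives $\rho\le C_0/u_0$.

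For $p\ge10$ we have $u\le\omega/16$.
Then~\eqref{eq:coarse} with $\zeta=H^{-2}$ gives $R_H=O(\log H)$ almost surely.
For the lower bound, call an outer iteration \emph{good} if all its samples equal the first row supplied by Lemma~\ref{lem:hidden}.
This has conditional probability $9^{-N}$ and increases $f^\top x$ by at least $3\tau/16$.
Put $\ell=\lfloor\log H/(2N\log9)\rfloor$.
Among $\lfloor H/\ell\rfloor$ disjoint windows of length $\ell$, one consists of good iterations, except with probability $\exp(-H^{1/2-o(1)})$.
Then $2\norm fR_H\ge3\tau\ell/16$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\paragraph{Recipes C and D.}
Recipe~C of~\cite{source} reduces the margins in BF16 and the Gram matrix in FP32, and Recipe~D reduces both in BF16.
The two recipes differ only in $B$, so they obey the same radius bounds up to the constant $C$.
The slot that can destroy boundedness is one that they share: Theorem~\ref{thm:sharp}(a) with $p=8$ is a BF16 margin AllReduce.
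Gram precision still matters for the accuracy of the iterates, which we do not study.

\section{Poisson Regression}

We now work in exact arithmetic, where CA-SGD coincides with mini-batch SGD, and we index single steps by $t$.
With counts $y_i\in\mathbb Z_{\ge0}$ and unsigned rows, the iteration is
\[
 x_{t+1}=x_t+\alpha\sum_{l=1}^b\bigl(y_{i_l}-e^{a_{i_l}^\top x_t}\bigr)a_{i_l}.
\]
Constants in this section may depend on the data, on $b$, and on $x_0$.
Put $\bar y=\max(1,y_1,\dots,y_m)$.

\subsection{Loss of stability}

\begin{assumption}[Unique minimizer]\label{ass:poisson}
The risk $m^{-1}\sum_i(e^{a_i^\top x}-y_ia_i^\top x)$ has a unique minimizer.
\end{assumption}

Under this assumption, every $z\ne0$ has a row with $a_i^\top z>0$, or a row with $y_i>0$ and $a_i^\top z<0$.
Otherwise the risk would be nonincreasing along $z$.

A positive count pulls its margin toward a finite value, while a zero count pushes its margin down forever.
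Accordingly, define
\[
 K_{\mathrm P}=K\bigl(\{(\pm a_i,0):y_i>0\}\cup\{(-a_i,1):y_i=0\}\bigr),
 \qquad \kappa=\max_{z\in K_{\mathrm P}}\max_i a_i^\top z\ge0 .
\]
The second derivative of the loss at margin $r$ is $e^r$.
We say that stability is lost when one of these exceeds $1/\eta$, which first happens at
\[
 T_\eta=\inf\Bigl\{t:\ \eta\max_ie^{a_i^\top x_t}>1\Bigr\}.
\]

\begin{theorem}[Stability time]\label{thm:poisson}
Let Assumption~\ref{ass:poisson} hold.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then $T_\eta=\infty$ for all small $\eta$ and every sample sequence.
If all counts are positive, then $\kappa=0$, and for small $\eta$ the iterates are bounded uniformly in $t$, $\eta$, and the samples.
\item[(b)] If $\kappa>0$, then as $\eta\to0$,
\[
 \frac{\log\log T_\eta}{\log(1/\eta)}\longrightarrow1+\frac1\kappa\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

Every exponent greater than $1$ occurs.
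For $n=1$ and the two samples $(a_1,y_1)=(\lambda,0)$ and $(a_2,y_2)=(-\lambda',1)$ with $\lambda,\lambda'\in(0,1]$, the hull is $[-1/\lambda,0]$ and the exponent is $1+\lambda/\lambda'$.

\begin{proof}
Assume $\eta\bar y\le1$ and put $D=1+\log\bar y$.
Before $T_\eta$, every residual $d=y_i-e^r$ satisfies $\eta\abs d\le1$.

\emph{Shadowing.}
Let $g\le t\le T_\eta$ and $c\ge\log(2+\eta(t-g))$.
Split each step between $g$ and $t$ into its $b$ increments, whose partial sums have norm at most $1$.
Consider a sample with margin $r$ at the start of the step.
If $y_i>0$ and $e^r\le y_i$, its increment points along $a_i$ and ends at a point $w$ with $a_i^\top w\le D$.
If $y_i>0$ and $e^r>y_i$, it points along $-a_i$ and ends with $-a_i^\top w\le1$.
If $y_i=0$ and $r\ge-c$, it points along $-a_i$ and ends with $-a_i^\top w\le c+1$.
The remaining increments have total norm at most $\eta(t-g)e^{-c}\le1$.
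Lemma~\ref{lem:shadow} gives
\begin{equation}\label{eq:pshadow}
 \dist(x_t,cK_{\mathrm P})\le\norm{x_g}+1+\bar\rho D .
\end{equation}
If $\kappa=0$, taking $g=0$ bounds all margins from above by a constant up to and including time $T_\eta$.
This forces $T_\eta=\infty$ for small $\eta$.
If all counts are positive, then $K_{\mathrm P}=\{0\}$, and~\eqref{eq:pshadow} bounds the iterates.
This proves (a).

\emph{Drift.}
Let $\varphi_i(r)=2(y_i-e^r)r+\abs{y_i-e^r}$.
These functions have a common upper bound $Q\ge1$.
Each tends to $-\infty$ as $r\to+\infty$, and also as $r\to-\infty$ if $y_i>0$.
By Assumption~\ref{ass:poisson} and compactness of the unit sphere, there is $R_*\ge\norm{x_0}$ such that $\min_i\varphi_i(a_i^\top x)\le-mQ$ whenever $\norm x>R_*$.
For $t<T_\eta$, convexity of the squared norm gives
\[
 \frac{\norm{x_{t+1}}^2-\norm{x_t}^2}{\eta}\le\xi_t:=\frac1b\sum_{l=1}^b\max\bigl(\varphi_{i_l}(a_{i_l}^\top x_t),-mQ\bigr).
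\]
If $\norm{x_t}>R_*$, then $\E[\xi_t\mid\F_t]\le-Q/m$.
Put $V_t=\norm{x_t}^2/\eta$ for $t\le T_\eta$, and $V_{t+1}=V_t-mQ$ for $t\ge T_\eta$.
Lemma~\ref{lem:exc} applies with $V_*=R_*^2/\eta$, $L=mQ$, and $\mu=Q/m$.
Its exceptional probability is $\zeta_0=5He^{-k/(2m^4)}$, with an exponent that does not depend on $\eta$.

\emph{Lower bound.}
Fix $0<\varepsilon<1/(2\kappa)$.
Put $k=\lceil\eta^{-1-1/\kappa+\varepsilon}\rceil$ and $H=\lfloor\exp(\eta^{-1-1/\kappa+2\varepsilon})\rfloor$, so that $\zeta_0\to0$.
Outside the exceptional event, each $t\le\min(H,T_\eta)$ has an index $g\in(t-k,t]$ with $\norm{x_g}\le R_*$.
By~\eqref{eq:pshadow},
\[
 \max_ia_i^\top x_t\le\kappa\log(2+\eta k)+O(1)=(1-\kappa\varepsilon)\log(1/\eta)+O(1).
\]
For small $\eta$ this is less than $\log(1/\eta)$, so $T_\eta>H$.

\emph{Upper bound.}
Fix $\kappa_1\in(0,\kappa)$.
Choose a sequence of moves $z_0=0,\dots,z_J$ whose last point is the first with $\max_ia_i^\top z_j>\kappa_1$.
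Call this last maximum $\kappa_2$, choose $\kappa'\in(\kappa_1,\kappa_2)$, and put $c=\log(1/\eta)/\kappa'$.

Start from an iterate of norm at most $R_*$.
If move $j$ uses the pair $(a,\theta)$ with $a=\pm a_i$, then phase $j$ uses batches consisting only of row $i$ for as long as $a^\top x<c\,a^\top z_j-D$.
We show by induction that it ends within $R_*+jD/\min_i\norm{a_i}=O(1)$ of $cz_j$.

During the phase $a^\top x<c\theta-D$.
For the pairs $(a_i,0)$, $(-a_i,0)$, and $(-a_i,1)$, this means that the margin $r$ of row $i$ satisfies $r<-1$, $r>D$, and $r>-c$, respectively.
In each case the step is a multiple of $a$ with coefficient at least $\eta e^{-c}/2$.
The coefficient is also at most $1$.
For $a=a_i$ this follows from $\eta\bar y\le1$.
For $a=-a_i$, the margin decreases from a starting value of at most $c\kappa_1+O(1)<\log(1/\eta)$.
The phase therefore takes $O(ce^c/\eta)$ steps.

The component of $x-cz_j$ orthogonal to $a$ does not change during the phase, and it equals that of $x-cz_{j-1}$.
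If the phase is nonempty, it ends with $\abs{a^\top(x-cz_j)}\le D$.
If it is empty, then $-D\le a^\top(x-cz_j)\le a^\top(x-cz_{j-1})$.
In both cases the error grows by at most $D/\norm a$, which completes the induction.

After at most $\ell=\lceil C'ce^c/\eta\rceil$ steps in total, for a constant $C'$, some margin is at least $c\kappa_2-O(1)>\log(1/\eta)$.
So Lemma~\ref{lem:exc}(b) applies to the events $S_t=\{T_\eta\le t+\ell\}$ with $q=m^{-b\ell}$.
Note that $m\ge2$, since $\kappa>0$.
Taking $k=m^{b\ell}$ and $H=k^3$ gives $\Prob(T_\eta>H)\to0$, where
\[
 \log\log H=(1+1/\kappa'+o(1))\log(1/\eta).
\]
Letting $\kappa_1\uparrow\kappa$ proves (b).
\end{proof}

\subsection{Almost sure divergence}

Let $\log^*r$ be the number of logarithms needed to bring $r$ to a value at most $1$.

\begin{theorem}[Divergence at every step size]\label{thm:blowup}
Suppose that the unsigned rows satisfy Assumption~\ref{ass:overlap} and that at least one count is zero.
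Then Assumption~\ref{ass:poisson} holds, $\kappa>0$, and for every $\eta>0$, almost surely
\[
 \liminf_{t\to\infty}\frac{\log^*\norm{x_t}}{t}\ge m^{-b}.
\]
\end{theorem}

\begin{proof}
The overlap assumption gives $\max_ia_i^\top x\ge\omega\norm x$.
So the risk is coercive and strictly convex.
A zero count gives $K_{\mathrm P}\ne\{0\}$, and hence $\kappa>0$.
In the rest of the proof, constants may depend on $\eta$.

\emph{The norm falls slowly.}
For a batch with margins $r_l$, put $\Lambda=\alpha\sum_{r_l>0}e^{r_l}$ and $w=\alpha\sum_{r_l>0}e^{r_l}a_{i_l}$.
Then $\norm{x_{t+1}-(x_t-w)}\le\eta(\bar y+1)$.
The rows in $w$ lie in an open half-space, so their convex hull avoids $0$.
There are finitely many sets of rows, so $\norm w\ge\beta\Lambda$ for a constant $\beta>0$.
If $\Lambda>0$, then $x_t^\top w\le\Lambda\log(\Lambda/\alpha)$, and
\[
 \norm{x_t-w}^2\ge\norm{x_t}^2-2\Lambda\log(\Lambda/\alpha)+\beta^2\Lambda^2\ge\norm{x_t}^2-O(1).
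\]
Thus $\norm{x_{t+1}}\ge\norm{x_t}-C_1$ for every batch and some constant $C_1$.

\emph{The norm can rise quickly.}
Call a step \emph{explosive} if its batch consists only of the first row of largest margin.
This has conditional probability $m^{-b}$.
For large $\norm{x_t}$, an explosive step gives
\[
 \norm{x_{t+1}}\ge\eta\min_i\norm{a_i}\bigl(e^{\omega\norm{x_t}}-\bar y\bigr)-\norm{x_t}\ge e^{\omega\norm{x_t}/2}.
\]

\emph{Escape.}
Fix a large $M_0$.
While $\norm{x_t}\le M_0$, a batch consisting of one zero-count row $a_i$ lowers that row's margin by at least $\eta\norm{a_i}^2e^{-M_0}$.
A bounded number of such batches leaves the ball, so the norm exceeds $M_0$ at an almost surely finite time.
Let $W_0,W_1,\dots$ be the successive waiting times for explosive steps after that time.
They are independent and geometric with mean $m^b$.

Put $M_{j+1}=e^{\omega M_j/4}$.
The event that $C_1W_j\le M_j/2$ for all $j$ has probability tending to $1$ as $M_0\to\infty$.
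On this event, induction shows that the norm is at least $M_j$ after the $j$th explosive step and stays at least $M_j/2$ until the next one.
For large $M_0$ we have $\omega M_{j+1}/8\ge\exp(\omega M_j/8)$, so $\log^*(M_j/2)\ge j$.
By the law of large numbers, the $j$th explosive step occurs at time $(1+o(1))jm^b$.
The claim follows on letting $M_0\to\infty$.
\end{proof}

\section{Discussion}

For logistic regression, the measured radius in~\cite{source} can be replaced by a predicted one.
The Gram and residual slots affect only lower-order terms of its growth.
The margin slots can decide between growth of order $\log\log H$, $\log H$, and $H$.
For Poisson regression, the time scale in Theorem~\ref{thm:poisson} shows how experiments of practical length can succeed even where Theorem~\ref{thm:blowup} makes divergence certain.

The results have three limitations.
First, $\rho$ is at least the reciprocal of the maximum margin of any separable subset of rows, so it can be very large.
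In that case~\eqref{eq:coarse} is the better bound at practical horizons.
Second, our lower bounds assume exact gradient accumulation and weight updates.
Rounded weights can stagnate, and for $v>0$ we claim only the upper bounds of Theorem~\ref{thm:radius}.
Third, the Poisson exponent describes the first loss of stability.
We do not prove that the final explosion has the same exponent, and the hypothesis of Theorem~\ref{thm:blowup}, unlike that of Theorem~\ref{thm:poisson}, excludes designs with an intercept.

\end{document}
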